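# Optimal test data reuse for sequential algorithmic modification

Claude

*Autonomous unpublished manuscript*

## Abstract

A model developer submits $T$ modifications for approval on one test dataset and learns only whether each was approved. Feng et al. (2022) control the family-wise error rate by dividing alpha among all approval histories, which leads to critical values as large as $\sqrt{2T\log 2}$. We give a randomized procedure that, with probability $1-\alpha$, approves no unacceptable modification and approves every improvement of at least $(24\pi^2T)^{1/4}+2\sqrt{2\log(T/\alpha)}$ standard errors. It needs no knowledge of the correlations. The guarantee holds for Gaussian statistics and, up to an explicit factor, in finite samples for bounded losses. No procedure based on the test statistics alone has a smaller leading constant. For nonrandomized Gaussian tests, we show that the correct multiplicity factor is $e^{T/\pi+O(\sqrt T)}$ rather than $2^T$, and we determine how far the edge weights of a graphical procedure can be increased.

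## 1 Introduction

Updates to a deployed prediction model need to be validated, and a fresh labeled dataset for each update is often unaffordable. When one dataset is used repeatedly, every decision tells the developer something about its sampling noise. Later submissions can exploit that noise, so tests that are valid for a fixed model lose their guarantees.

Feng et al. (2022) address this problem by releasing one bit per submission and regarding the developer's strategy as a binary tree of hypotheses. Their two main theorems state that two sequentially rejective graphical procedures (SRGPs) control the family-wise error rate (FWER) over this tree. Both procedures gain power when the modifications are suitably correlated. In the worst case, however, they pay for all of the roughly $2^T$ histories. Adding noise to the test results is known to reduce the cost from order $\sqrt T$ to about $T^{1/4}$ standard errors (Bassily et al., 2016; Russo and Zou, 2016). The available upper and lower bounds differ by constant or logarithmic factors, and these factors determine the size of the test dataset.

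In this paper we find the sharp constants, with and without randomization. Our main result is a procedure that controls the FWER and detects the smallest possible improvements, to leading order, among all procedures based on the test statistics. We then turn to the nonrandomized class of Feng et al. For one-sided Z-tests, we show that dividing alpha among histories is exponentially conservative whatever the correlations. Finally, we combine this saving with their correlation adjustments in a theorem that contains both of their results for such tests.

The upper bounds share one idea. The probability of an approval history is a log-concave function of the noise. This lets us charge each released bit for its Fisher information, rather than for doubling the number of histories.

## 2 Problem Setup

Fix $T\ge2$ and $\alpha\in(0,1)$. Before round $t\le T$, the developer has seen a history $a\in\{0,1\}^{t-1}$, where 1 denotes approval. We write $a1$ for $a$ followed by an approval. A strategy assigns to every history, or node, a modification with test statistic and null hypothesis
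$$Z_a=\mu_a+\xi_a,\qquad H_a:\mu_a\le0 .$$
Here $\mu_a$ is the true standardized improvement and $\xi_a$ is noise. Strategies may be randomized independently of the data and of the procedure. By conditioning, it suffices to prove upper bounds for deterministic strategies.

We consider two models. Neither restricts the correlations.

* **(G) Gaussian statistics.** $\xi_a=\langle v_a,W\rangle$, where $W$ is a standard Gaussian vector and each $v_a$ is a unit vector. This is the approximation that Feng et al. use to compute their thresholds.
* **(B) Bounded losses.** $Z_a=n^{-1/2}\sum_{i=1}^nd_a(X_i,Y_i)$ for IID observations, where $d_a$ is a scaled reduction in loss. We assume $\operatorname{Var}d_a\le1$ and $|d_a-\mathbb Ed_a|\le B$ for a known $B\ge1$. Here $\mu_a=\sqrt n\,\mathbb Ed_a$.

The FWER is the probability of approving some modification with $\mu_a\le0$. To measure power as well, say that a procedure has *margin $\Delta$ at level $\alpha$* if the following holds for every strategy: with probability at least $1-\alpha$, it denies all submissions with $\mu_a\le0$ and approves all those with $\mu_a\ge\Delta$. The sample size needed to detect a given improvement is proportional to $\Delta^2$.

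A procedure is *statistic-based* if each decision depends only on the statistics submitted so far and on a private random seed. A *threshold procedure* approves when $Z_a>z_a$, where $z_a\in(-\infty,\infty]$ may depend on the history and on known correlations, but not otherwise on the means or the noise. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Proofs are in Appendix A.

### 2.1 Graphical procedures and their worst case

An SRGP (Bretz et al., 2009) places weights of total mass one on the nodes and passes on the weight of each approved node. In the graphs of Feng et al., weight moves from $a$ only to nodes extending $a1$. Let $w_a$ be the weight of $a$ when it is tested. It equals the probability that a random walk, started from the initial weights and following the edges, visits $a$. Hence
$$\sum_{a\in\mathcal N}w_a\le1\quad\text{if no member of $\mathcal N$ extends $a1$ for any $a\in\mathcal N$},\tag{1}$$
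since the walk visits such a set at most once.

Their Bonferroni-based SRGP tests $H_a$ at level $w_a\alpha$. The procedure `fsSRGP` (their Theorem 1) also uses correlation within the current streak of denials. The procedure `presSRGP` (their Theorem 2) uses correlation with a prespecified sequence of updates. All three are threshold procedures.

Consider the $2^{T-2}$ nodes of round $T$ that immediately follow an approval. By (1), one of them has weight at most $2^{2-T}$. If its modification is uncorrelated with the prespecified updates, all three procedures test it at level at most $2^{2-T}\alpha/(1-\alpha)$. So for every choice of weights, the largest critical value is at least $(1-o(1))\sqrt{2T\log2}$.

Some assumption on the statistics is needed to do better. With arbitrary valid p-values, $T-1$ false hypotheses can reveal the first $T-1$ binary digits of a uniform variable $U$. For each digit string, let the final p-value be $U$ minus the corresponding dyadic number, modulo one. Each such p-value is uniform, yet testing at a constant level $c$ gives FWER $\min\{1,2^{T-1}c\}$.

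### 2.2 An optimal randomized procedure

We replace the critical value by an interval on which the approval probability rises from zero to one. A wide interval leaks little information. A narrow one leaves more room for the bias that has already accumulated. We therefore shrink the interval over time.

Put
$$D=(24\pi^2T)^{1/4},\qquad\lambda=\sqrt{2\log(T/\alpha)},$$
and define $0=\beta_0<\dots<\beta_T=D/2$ by
$$\int_0^{\beta_t}2y(D-2y)^2\,dy=\pi^2t.\tag{2}$$
Let $\gamma=0$ under (G) and $\gamma=B^3(D/2+\lambda)/\sqrt n$ under (B). Set
$$\Delta=(1+4\gamma)(D+2\lambda),\qquad l_t=(1+4\gamma)(\beta_{t-1}+\lambda).$$

**Algorithm 1.** In round $t$, compute the statistic $Z$ of the submission. Deny if $Z\le l_t$ and approve if $Z\ge\Delta-l_t$. Otherwise, using fresh randomness, approve with probability
$$\sin^2\left(\frac\pi2\cdot\frac{Z-l_t}{\Delta-2l_t}\right).$$

**Theorem 1.** *Assume (G), or assume (B) with $\gamma\le1/2$. Algorithm 1 controls the FWER at level $\alpha$. Moreover, at level $\alpha$ it has margin*
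$$\Delta=(1+4\gamma)\left[(24\pi^2T)^{1/4}+2\sqrt{2\log(T/\alpha)}\right].$$

For fixed $B$ and $\alpha$, we have $\gamma\to0$ whenever $T=o(n^2)$. The error level enters through an additive term and does not multiply $T^{1/4}$.

The next result shows that memory, hidden thresholds and other noise distributions cannot improve the constant. Below it, an error becomes almost certain.

**Theorem 2.** *Assume (G) and let $0<c<(24\pi^2)^{1/4}$. For each $T$ there is a randomized strategy with the following property. With probability tending to one as $T\to\infty$, uniformly over statistic-based procedures, the procedure approves a submission with $\mu_a\le0$ or denies one with $\mu_a\ge cT^{1/4}$.*

*Consequently, for every fixed $\alpha\in(0,1)$, the optimal margin of a statistic-based procedure is $(1+o(1))(24\pi^2T)^{1/4}$.*

### 2.3 Threshold procedures

A regulator may require decisions that involve no randomization. For the rest of Section 2 we study threshold procedures under (G).

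The boosting attack (Blum and Hardt, 2015) learns the signs of $T-1$ independent noise coordinates and then combines them. Its final statistic is
$$S=\frac1{\sqrt{T-1}}\sum_{t=1}^{T-1}|W_t|.$$
Write $p(z)=\Pr(S>z)$. The Chernoff bound for this tail is
$$\bar p(z)=\inf_{\lambda\ge0}e^{-\lambda z+\lambda^2/2}\left[2\Phi\left(\lambda/\sqrt{T-1}\right)\right]^{T-1}.$$
We show that the same bound holds for every strategy.

**Theorem 3.**

*(a) The constant critical value $z$ has FWER at most $\bar p(z)$ and, for $z>0$, margin $2z$ at that level. If $p(z)<1/e$, then $\bar p(z)\le e\,p(z)\log(1/p(z))$.*

*(b) Any threshold procedure whose critical values never exceed $z$ has FWER at least $p(z)$ for some strategy.*

*(c) For $\alpha<1/2$, the smallest valid constant critical value $z^*$ satisfies*
$$-1\le z^*-\sqrt{2(T-1)/\pi}\le\sqrt{2\log(1/\alpha)}.$$

For fixed $\alpha$, each hypothesis can thus be tested at level $e^{-T/\pi-O(\sqrt T)}$. Compared with the Bonferroni guarantee, the required sample size falls asymptotically by the factor $\pi\log2\approx2.18$.

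SRGPs can also favor histories that the developer considers likely. Suppose the weight is multiplied by $g_1\in(0,1)$ after an approval and by $g_0\in(0,1)$ after a denial. Let $\omega_a$ be the product of these factors along $a$. For $q\ge1$, consider the critical values
$$\zeta_a=\sqrt{2\log\frac1{\alpha^q\,\omega_{a1}}}.\tag{3}$$
The corresponding level is $\alpha^q\omega_{a1}$, up to a factor of order $1/\zeta_a$. A union bound over histories calls for $g_0+g_1\le1$. The true boundary is determined by
$$\Gamma(x)=\Phi(x)\log\frac1{g_1}+\Phi(-x)\log\frac1{g_0}-\frac{\phi(x)^2}{2\Phi(x)\Phi(-x)}.$$

**Theorem 4.**

*(a) If $\Gamma(x)>0$ for all $x$, there is $q=q(g_0,g_1)$ such that (3) controls the FWER at level $\alpha$ for all $\alpha$ and $T$.*

*(b) If $\Gamma(x)<0$ for some $x$, then for all $q$ and $\alpha$ the worst-case FWER of (3) tends to one as $T\to\infty$.*

*(c) The pairs in (a) form an open set containing every pair with $g_0+g_1\le1$. For $g_0=g_1=g$, the conclusion of (a) holds if $g<e^{-1/\pi}\approx0.727$, and that of (b) holds if $g>e^{-1/\pi}$.*

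Hence every pair of weights that sums to one can be increased in both coordinates. This raises the levels along all long paths by an exponential factor. A valid $q$ can be found from the one-dimensional inequality (12) below.

### 2.4 Adding correlation and prespecified updates

These savings can be combined with those of `fsSRGP` and `presSRGP`. Write $\alpha=\alpha_0+\alpha_1+\alpha_2$ and choose:

* an event $E$ with $\Pr(E)\ge1-\alpha_0$, typically that confidence bounds for the prespecified updates all hold;
* vectors $h_a$ and constants $m_a$ with $\langle h_a,W\rangle\le m_a$ on $E$, where $h_a=0$ and $m_a=0$ are always allowed;
* weights $w_a$ satisfying (1);
* values $\zeta_a$, either a constant $z$ with $\bar p(z)\le\alpha_2$ or those of Theorem 4(a) at level $\alpha_2$.

Along the observed path, take any $y_a$ with
$$\Pr\left(E,\ \xi_b\le z_b\text{ for all nodes $b$ denied on the path to }a,\ \xi_a>y_a\right)\le\alpha_1w_a,\tag{4}$$
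and set
$$z_a=\min\{y_a,\ m_a+\|v_a-h_a\|\,\zeta_a\}.\tag{5}$$
If $\alpha_2=0$, omit the second term. No counterfactual modification enters this calculation.

**Theorem 5.** *The critical values (5) control the FWER at level $\alpha$.*

Keeping only the current streak in (4) gives a constraint that `fsSRGP` satisfies. Keeping only the prespecified bounds up to the current round gives that of `presSRGP`, after rescaling the weights. So for one-sided Z-tests, the case $\alpha_2=0$ contains both theorems of Feng et al., and it also uses denials from earlier streaks.

With $\alpha_2>0$, the critical values can be taken no larger than theirs at level $\alpha-\alpha_2$, and they are capped by $\sqrt{2T/\pi}+\sqrt{2\log(1/\alpha_2)}$. If a modification has correlation $r$ with its prespecified update, take $h_a$ to be $r$ times that update's vector. With two-sided Bonferroni bounds defining $E$ and fixed $\alpha_0,\alpha_2>0$, the cap becomes $\sqrt{2(1-r^2)T/\pi}+O(\sqrt{\log T})$.

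Our proof avoids the monotonicity condition used by Feng et al., which can fail for `fsSRGP`. If a streak begins with two perfectly correlated nodes of weights $w$ and $w'$, the second has level $(w+w')\alpha$. Deleting the first lowers this level to $w'\alpha$.

## 3 Numerical comparison

The table evaluates the formulas above under (G) with $\alpha=0.1$. For Algorithm 1 it shows $\Delta/2$, the value of the statistic at which approval has probability one half.

| $T$ | 15 | 50 | 100 | 1000 |
|---|---|---|---|---|
| Bonferroni critical value | 4.5 | 8.2 | 11.7 | 37.2 |
| Lower bound on the largest `fsSRGP` critical value | 4.2 | 8.1 | 11.6 | 37.1 |
| Theorem 3, solution of $\bar p(z)=\alpha$ | 4.4 | 6.9 | 9.3 | 26.5 |
| Algorithm 1, $\Delta/2$ | 7.0 | 8.7 | 9.9 | 15.3 |

At $T=15$ there is essentially no gain. Theorem 3 raises the Bonferroni level by a factor of about $2\times10^4$ at $T=50$ and about $10^{11}$ at $T=100$. Randomization pays off at longer horizons. At $T=1000$, the guarantee for Algorithm 1 requires about one sixth of the Bonferroni sample size.

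## 4 Related Work

Counting possible transcripts underlies the guarantees of Blum and Hardt (2015), Dwork et al. (2015), Nakkiran and Błasiok (2018) and Feng et al. (2022). Sun et al. (2026) use it to obtain finite-sample promotion tests for self-improving systems, and show that comparable growth is necessary for a class of threshold rules. Mania et al. (2019) and Zrnic and Hardt (2019) obtain smaller corrections under assumptions on the developer. Allouah and Duchi (2026) study richer feedback.

The exponent $1/4$ is not new. It appears in Bassily et al. (2016) and Russo and Zou (2016), with refinements by Feldman and Steinke (2018), Rogers et al. (2019), Jung et al. (2020) and, using bounded noise, Dagan and Kur (2022). The closest minimax result is that of Wang et al. (2016). For numerical answers to unit-variance Gaussian queries, they place the largest mean squared error between $\sqrt{T-1}/(2\sqrt3)$ and $2(\sqrt{T-1}+1)$. To our knowledge, the matching constants in Theorems 1 and 2 are new, as are the tail comparison in Theorem 3 and the boundary in Theorem 4.

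Several ingredients have earlier sources. The squared cosine density minimizes Fisher information on an interval (see Bickel, 1981). The uniform angle and the scores in our lower bound are those of Tardos (2008), and Steinke and Ullman (2015) used fingerprinting against adaptive data analysis. Selecting one offending query from the transcript is the monitor device of Bassily et al. (2016). Reasoning about the first false rejection follows Goeman and Solari (2010). Our sums over histories are penalized versions of the sum of Shtarkov (1987). The constant $2/\pi$ is familiar from one-bit mean estimation (Kipnis and Duchi, 2019), and Liu et al. (2026) bound the Fisher information of adaptive transcripts using Gaussians restricted to convex sets.

## 5 Conclusion

With binary feedback, the optimal statistic-based margin is asymptotic to $(24\pi^2T)^{1/4}$, and the optimal constant critical value for Z-tests is $\sqrt{2T/\pi}+O(1)$. Neither procedure requires an estimate of the correlations.

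Theorem 2 does not cover randomized procedures that inspect the correlations or the individual observations. Theorems 3–5 concern one-sided Gaussian or asymptotically Gaussian tests. Sharp constants for approval rules with several criteria, and for numerical reports, are natural next questions.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $F_t(z)$ be the approval probability in round $t$, and let $\kappa_t=\pi/(\Delta-2l_t)$. Both $F_t$ and $1-F_t$ are continuously differentiable and log-concave. Each has the form $\sin^2\vartheta$, where $\vartheta$ takes values in $[0,\pi/2]$ and is $(\kappa_t/2)$-Lipschitz.

By (2), $\pi^2\le(D-2\beta_{t-1})^2(\beta_t^2-\beta_{t-1}^2)$. Since $\Delta-2l_t\ge D-2\beta_{t-1}$, it follows that
$$\sum_{j\le t}\kappa_j^2\le\beta_t^2.\tag{6}$$

In this subsection, vectors $x$ and $h$ have one coordinate per node. Let $f_b(x)$ be the probability of history $b$ given $\xi=x$. It is a product of factors $F_j(\mu_a+x_a)$ or $1-F_j(\mu_a+x_a)$ over the proper prefixes $a$ of $b$.

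**Lemma 1.** *Let $\Lambda$ be twice continuously differentiable, with $\Lambda(0)=0$ and $\partial_a^2\Lambda\le s$ everywhere for every node $a$, where $s>0$. For every $x^0$ there are numbers $A_b\ge0$ and vectors $h^b$ such that, for all $x$ and $t$,*
$$f_b(x^0+x)\le A_be^{\langle h^b,x\rangle},\qquad\sum_{b\in\{0,1\}^t}A_be^{\Lambda(h^b)}\le e^{s\beta_t^2/2}.$$

*Proof.* At the root take $A=1$ and $h=0$. Suppose $A_a,h^a$ are given at a node $a$ of round $j$, and put $x^*=\partial_a\Lambda(h^a)$. For a child $b$ of $a$, write $f_b(x^0+x)=f_a(x^0+x)F(x_a)$.

Let $\delta$ maximize $F(x^*+\delta)e^{-\delta^2/(2s)}$, and call the maximum $C_b>0$. Then $(\log F)'(x^*+\delta)=\delta/s$, so log-concavity gives
$$F(x_a)\le F(x^*+\delta)\,e^{(\delta/s)(x_a-x^*-\delta)}.$$
The first assertion therefore holds with
$$h^b=h^a+(\delta/s)e_a,\qquad A_b=A_aF(x^*+\delta)e^{-(\delta/s)(x^*+\delta)},$$
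where $e_a$ is a coordinate vector. By Taylor's theorem, $\Lambda(h^b)\le\Lambda(h^a)+\delta x^*/s+\delta^2/(2s)$. Hence $A_be^{\Lambda(h^b)}\le C_bA_ae^{\Lambda(h^a)}$.

Write $F(x^*)=\sin^2\vartheta$. Concavity of the sine and the Cauchy–Schwarz inequality give
$$F(x^*+\delta)\le\left(\sin\vartheta+\tfrac{\kappa_j|\delta|}2\cos\vartheta\right)^2\le\left(\sin^2\vartheta+\tfrac{s\kappa_j^2}2\cos^2\vartheta\right)\left(1+\tfrac{\delta^2}{2s}\right).$$
So $C_b\le F(x^*)+\tfrac12s\kappa_j^2(1-F(x^*))$. The factors of the two children sum to one, so $C_{a0}+C_{a1}\le1+s\kappa_j^2/2$. Induction and (6) finish the proof. ∎

**Lemma 2.** *Fix $t\le T$ and put $\beta=\beta_{t-1}$. For each $b\in\{0,1\}^{t-1}$ fix a sign and let $\tilde\xi_b=\pm\xi_b$. Let $\tilde\xi$ be its value at the realized history. Then*
$$\mathbb Ee^{\lambda\tilde\xi}\le\exp\{(1+4\gamma)(\lambda\beta+\lambda^2/2)\}.$$

*Proof.* Let $Q_b$ be the law of the data with density proportional to $e^{\lambda\tilde\xi_b}$. Then
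$$\mathbb Ee^{\lambda\tilde\xi}=\sum_b\mathbb E\big[e^{\lambda\tilde\xi_b}\big]\,\mathbb E_{Q_b}f_b(\xi).$$
It suffices to show that
$$\mathbb Ee^{\lambda\tilde\xi_b}\le e^{(1+4\gamma)\lambda^2/2},\qquad\sum_b\mathbb E_{Q_b}f_b(\xi)\le e^{(1+4\gamma)\lambda\beta}.\tag{7}$$
The second inequality is trivial for $t=1$, so in proving it we assume $\beta>0$. Put $\sigma(h)^2=\operatorname{Var}\langle h,\xi\rangle$, and note that $\sigma\le\beta/2+\sigma^2/(2\beta)$.

*Model (G).* The first inequality in (7) is an equality. Under $Q_b$, the noise is shifted by a vector $x^b$ with $\langle h,x^b\rangle=\lambda\operatorname{Cov}(\langle h,\xi\rangle,\tilde\xi_b)\le\lambda\sigma(h)$. Apply Lemma 1 with $\Lambda=\lambda\sigma^2/(2\beta)$ and $s=\lambda/\beta$. For every $x^0$,
$$\sum_bf_b(x^0+x^b)\le e^{\lambda\beta/2}\sum_bA_be^{\Lambda(h^b)}\le e^{\lambda\beta}.$$
Now set $x^0=\xi$ and take expectations.

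*Model (B).* Let $y=(d_a-\mathbb Ed_a)_a$ be the centered vector for one observation, with law $P$, and let $\tilde y_b=\pm y_b$. Put $\epsilon=\lambda/\sqrt n$ and $\eta=2B\epsilon\le2\gamma\le1$. Under $Q_b$ the observations are IID with $P$-density $r_b=e^{\epsilon\tilde y_b}/\mathbb Ee^{\epsilon\tilde y_b}$.

We have $1\le\mathbb Ee^{\epsilon\tilde y_b}\le e^{\epsilon B}\le1+\eta$. It follows that $|r_b-1|\le\eta$. Also, $r_b$ is an $\epsilon(1+\eta)$-Lipschitz function of $\tilde y_b$, so $\operatorname{Var}r_b\le\epsilon^2(1+\eta)^2$. Taylor's theorem gives $\mathbb Ee^{\epsilon\tilde y_b}\le1+(1+\eta)\epsilon^2/2$, which proves the first inequality in (7).

Let $R_b^\pm$ be the probability measures with densities $1\pm(r_b-1)/\eta$. Then
$$r_bP=(1-\eta)P+\eta R_b^+,\qquad P=\tfrac12(R_b^++R_b^-).$$
We can thus generate $\xi$ under $Q_b$ by drawing $N\sim\operatorname{Bin}(n,\eta)$, then $n-N$ observations from $P$ and $N$ from $R_b^+$. Let $x^0$ be the contribution of the first group to $\xi$. The law of $(N,x^0)$ does not depend on $b$.

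Write $\varphi=\langle h,y\rangle/\sqrt n$ and $k(h)=\log\mathbb E_Pe^\varphi$. Concavity of the logarithm, Jensen's inequality and $\mathbb E_P\varphi=0$ give
$$2k(h)\ge\log\mathbb E_{R_b^+}e^\varphi+\log\mathbb E_{R_b^-}e^\varphi\ge\log\mathbb E_{R_b^+}e^\varphi-\mathbb E_{R_b^+}\varphi.$$
Moreover, $\mathbb E_{R_b^+}\varphi=\operatorname{Cov}_P(r_b,\varphi)/\eta\le\tau\sigma(h)$, where $\tau=(1+\eta)/(2B\sqrt n)$. Therefore
$$N\log\mathbb E_{R_b^+}e^\varphi\le\frac{N\tau\beta}2+\Lambda(h),\qquad\Lambda(h)=N\left(2k(h)+\frac{\tau\sigma(h)^2}{2\beta}\right).$$
The derivative $\partial_a^2k$ is a variance of $y_a/\sqrt n$ under a tilted law, so it is at most $B^2/n$. For $N\ge1$, Lemma 1 applies with $s=N(2B^2/n+\tau/\beta)$ and yields
$$\sum_b\mathbb E_{Q_b}[f_b(\xi)\mid N,x^0]\le e^{N\tau\beta/2+s\beta^2/2}=e^{Nc},$$
where
$$c=\frac\beta{2B\sqrt n}\left(1+\eta+\frac{2B^3\beta}{\sqrt n}\right).$$
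For $N=0$ the sum equals one.

Since $\beta\le D/2$, the last parenthesis is at most $1+2\gamma$. Hence $c\le\gamma$ and $n\eta c\le(1+2\gamma)\lambda\beta$. Using $e^c-1\le c(1+c)$,
$$\mathbb Ee^{Nc}\le e^{n\eta(e^c-1)}\le e^{(1+2\gamma)(1+\gamma)\lambda\beta}\le e^{(1+4\gamma)\lambda\beta}.\qquad∎$$

*Proof of Theorem 1.* Take the plus sign when $\mu_b\le0$ and the minus sign otherwise. Approving a submission with $\mu_b\le0$ in round $t$ requires $\tilde\xi>l_t$, and so does denying one with $\mu_b\ge\Delta$. By Lemma 2 and Markov's inequality, $\Pr(\tilde\xi>l_t)\le e^{-\lambda^2/2}=\alpha/T$. Sum over $t$. ∎

### A.2 Proof of Theorem 2

The developer mixes *probes*, which gather information about the noise, with occasional *checks*, which force the procedure to respect the bias gathered so far. An *error* is either of the two outcomes in the theorem. All estimates below are uniform over procedures.

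**Parameters.** Put $\Delta=cT^{1/4}$, $r=T^{1/8}$, $R=3\sqrt T$ and $\epsilon=T^{-1/4}$. For an integer $J$ and a small $\delta>0$, define
$$b_j=\frac{j\Delta}{2J},\qquad m_j=b_j-2r,\qquad L_j=\Delta-2m_j,\qquad\kappa_j=\frac{\pi-4\delta}{L_j}.$$
Phase $j=0,\dots,J-1$ lasts $n_j=\lceil(1+\delta)(b_{j+1}^2-b_j^2)/\kappa_j^2\rceil$ rounds. As $T\to\infty$,
$$\frac1T\sum_jn_j\to\frac{(1+\delta)c^4}{(\pi-4\delta)^2}\sum_{j=0}^{J-1}\frac{2j+1}{4J^2}\left(1-\frac jJ\right)^2.$$
The last sum tends to $1/24$ as $J\to\infty$. Since $c^4<24\pi^2$, we can fix $J$ and $\delta$ so that the limit is below one. A positive fraction of the rounds then remains for a final phase $J$. Note that $\kappa_j=O(T^{-1/4})$ for $j<J$.

**The strategy.** Let $W=(W_0,\dots,W_T)$, with coordinate vectors $e_t$. Each round produces a score $c_t$. At the start of phase $j$, let $u_j$ be the unit vector in the direction of $\sum_tc_te_t$, summed over earlier phases. If this sum is zero, let $u_j=e_0$.

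In a round $t$ of phase $j<J$, draw a fresh $U$ uniform on $[0,R]$ and do one of the following.

* With probability $\epsilon$, submit the *low check* $(\mu,v)=(-U,u_j)$ and set $c_t=0$.
* With probability $\epsilon$, submit the *high check* $(\Delta+U,-u_j)$ and set $c_t=0$.
* Otherwise submit the *probe* $(\mu,e_t)$, with $\mu$ uniform on $[m_j,\Delta-m_j]$. Put $\vartheta=\delta+\kappa_j(\mu-m_j)/2\in[\delta,\pi/2-\delta]$. Set $c_t=\kappa_j\cot\vartheta$ after approval and $c_t=-\kappa_j\tan\vartheta$ after denial.

In phase $J$, submit each check with probability $1/2$.

Let $\mathcal F_{t-1}$ be generated by the procedure's entire seed, by $W_0,\dots,W_{t-1}$, and by the developer's earlier draws. Given $\mathcal F_{t-1}$, the procedure approves exactly when the statistic falls in some set $A_t$, which is the same for probes and checks. Put
$$P_t(\mu)=\int_{A_t}\phi(z-\mu)\,dz,\qquad k_t=P_t(m_j)+1-P_t(\Delta-m_j).$$
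Let $\mathcal C$ be the event that no error occurs in the $T$ rounds. Let
$$\mathcal G_j=\{b_j-r\le\langle u_j,W\rangle\le2\sqrt T\},$$
an event determined at the start of phase $j$.

**Checks force $k_t$ to be small.** On $\mathcal G_j$ and for large $T$, the statistic of a low check is conditionally uniform on an interval of length $R$ that contains $[m_j-r,m_j+r]$. For a high check, the same holds with $\Delta-m_j$ in place of $m_j$. Since $\phi\le1$, the conditional probability $q_t$ of an error in round $t$ satisfies
$$q_t\ge(\epsilon/R)\,\big(k_t-4\Phi(-r)\big)\quad\text{on }\mathcal G_j.$$
The sum $\sum_t\mathbb E[q_t1\{\text{no error before }t\}]$ is the probability of some error, so it is at most one. Therefore
$$\mathbb E\Big[1_{\mathcal C}\sum_{j<J}1_{\mathcal G_j}\sum_{t\text{ in phase }j}k_t\Big]\le R/\epsilon+4T\Phi(-r)=o(T).\tag{8}$$

**Probes gain information when $k_t$ is small.** Let $Y_t=2c_tW_t-c_t^2$. Given $\mathcal F_{t-1}$ and a probe with mean $\mu$, the conditional mean of $W_t1\{\text{approval}\}$ is $P_t'(\mu)$. So the conditional mean of $Y_t$ is
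$$2\kappa_j(\cot\vartheta+\tan\vartheta)P_t'-\kappa_j^2\left[P_t\cot^2\vartheta+(1-P_t)\tan^2\vartheta\right].$$
Since $d\vartheta/d\mu=\kappa_j/2$, this equals
$$\kappa_j^2+2\kappa_j\frac d{d\mu}\left[P_t\cot\vartheta-(1-P_t)\tan\vartheta\right].$$
Between the two endpoints of the range of $\mu$, the bracket changes by at least $-k_t\cot\delta$. Averaging over $\mu$ gives
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge(1-2\epsilon)\kappa_j^2\left(1-\frac{2\cot\delta}{\pi-4\delta}\,k_t\right).\tag{9}$$
Also $|c_t|\le\kappa_j\cot\delta$, so $\mathbb EY_t^2=O(T^{-1/2})$. At the end of each phase, the martingale $\sum_t(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])$ is therefore $O_P(T^{1/4})$.

**Induction over phases.** The events $\mathcal G_0$ and $\{\|W\|\le2\sqrt T\}$ have probability $1-o(1)$. Let $S_{j+1}$ be the sum of $Y_t$ over phases $0,\dots,j$. Combine (8), Markov's inequality, (9) and the martingale bound. On $\mathcal C\cap\mathcal G_0\cap\dots\cap\mathcal G_j$, outside an event of probability $o(1)$,
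$$S_{j+1}\ge(1-2\epsilon)(1+\delta)b_{j+1}^2-o(\sqrt T)\ge(b_{j+1}+1)^2.$$
The last step uses that $b_{j+1}^2$ is a positive constant times $\sqrt T$. With $C=\sum c_t^2$ over the same rounds, $S_{j+1}>0$ forces $C>0$, and
$$\langle u_{j+1},W\rangle=\frac{S_{j+1}+C}{2\sqrt C}\ge\sqrt{S_{j+1}}\ge b_{j+1}+1.$$
Together with $\|W\|\le2\sqrt T$, this gives $\mathcal G_{j+1}$. After $J$ steps we conclude that on $\mathcal C$, outside an event of probability $o(1)$,
$$\Delta/2+1\le\langle u_J,W\rangle\le2\sqrt T.$$

This last event is determined at the start of phase $J$. On it, the statistics of both checks have conditional density $1/R$ on $[\Delta/2-1,\Delta/2+1]$. At each point of this interval, the decision is an error for one of the two checks. So every round of phase $J$ has conditional error probability at least $1/R$. There are $\Omega(T)$ such rounds, and hence
$$\Pr(\mathcal C)\le o(1)+(1-1/R)^{\Omega(T)}\to0.$$
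The statement about the optimal margin follows together with Theorem 1. ∎

### A.3 Proofs of Theorems 3–5

We use two published results.

* Marginals of log-concave functions are log-concave (Prékopa, 1973).
* If a density on $\mathbb R$ is a unit-variance Gaussian density times a log-concave function, then it is the density of $\psi(N)$, where $N$ is standard normal and $\psi$ is nondecreasing and 1-Lipschitz (Caffarelli, 2000).

For $s>0$, let $P_\theta(K)=\Pr(W+\theta\in K)$ and define
$$M(K)=\sup_\theta P_\theta(K)e^{-\|\theta\|^2/(2s)},\qquad G_s(x)=\sup_{y\ge0}\Phi(x+y)e^{-y^2/(2s)},$$
with $G_s(\infty)=1$ and $G_s(-\infty)=0$. The whole space has $M=1$. For a unit vector $u$, any $\lambda\ge0$ and $q=1+1/s$, a Gaussian change of measure gives
$$\mathbb E\big[1_K(W)e^{\lambda\langle u,W\rangle}\big]=e^{\lambda^2/2}P_{\lambda u}(K)\le e^{q\lambda^2/2}M(K).\tag{10}$$

**Lemma 3.** *For a convex set $K$ and a halfspace $H$, there is $x\in[-\infty,\infty]$ such that*
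$$M(K\cap H)\le G_s(x)M(K),\qquad M(K\setminus H)\le G_s(-x)M(K).$$

*Proof.* If either part is null, take $x=\pm\infty$. Otherwise $\nu(\theta)=P_\theta(K\cap H)/P_\theta(K)$ lies in $(0,1)$. Its derivative in a unit direction $e$ is $\operatorname{Cov}(\langle e,Y\rangle,1_H(Y))$, where $Y$ is $W+\theta$ conditioned to lie in $K$.

By the two cited results, $\langle e,Y\rangle$ has the law of $\psi(N)$ with $\psi$ as above. Among events of probability $\nu$, an upper tail maximizes the covariance. Since $N-\psi(N)$ is nondecreasing in $N$, its covariance with an upper tail is nonnegative. With $k=\Phi^{-1}(\nu)$, we obtain
$$\operatorname{Cov}(\langle e,Y\rangle,1_H(Y))\le\operatorname{Cov}(\psi(N),1\{N>-k\})\le\operatorname{Cov}(N,1\{N>-k\})=\phi(k).$$
Thus $\Phi^{-1}\circ\nu$ is 1-Lipschitz.

Let $\theta^*$ attain $M(K)$. By Prékopa's theorem, $\log P_\theta(K)$ is concave in $\theta$. Strong concavity of the penalized function gives
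$$P_\theta(K)e^{-\|\theta\|^2/(2s)}\le M(K)e^{-\|\theta-\theta^*\|^2/(2s)}.$$
Put $x=\Phi^{-1}(\nu(\theta^*))$. Multiply by $\nu(\theta)\le\Phi(x+\|\theta-\theta^*\|)$, or by $1-\nu(\theta)\le\Phi(-x+\|\theta-\theta^*\|)$, and take suprema. ∎

**Lemma 4.** *Let $\rho=\phi/\Phi$. For all real $x$,*
$$G_s(x)\le\Phi(x)e^{s\rho(x)^2/2},\qquad\tfrac12\rho(x)^2<\log\frac1{\Phi(x)},\qquad G_s(x)+G_s(-x)\le2G_s(0).$$

*Proof.* The first bound follows from $\Phi(x+y)\le\Phi(x)e^{\rho(x)y}$, which holds by log-concavity.

For the second, note that $\rho=\rho(x)=\mathbb E[N\mid N>-x]$. Jensen's inequality gives $e^{\rho^2}\le\mathbb E[e^{\rho N}\mid N>-x]<e^{\rho^2/2}/\Phi(x)$.

For the third, let $y$ attain $G_s(x)$ and put $k=x+y$. Then $y=s\rho(k)$ and $x=k-s\rho(k)$. As $\rho$ is decreasing, $k$ is a smooth increasing function of $x$. Differentiating at the maximizer,
$$G_s'(x)=\phi(k)e^{-s\rho(k)^2/2}=\frac1{\sqrt{2\pi}}\exp\left\{-\frac{x^2+s(k+\rho(k))^2}{2(1+s)}\right\}.$$
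The function $k+\rho(k)$ is the mean of an $N(k,1)$ variable conditioned to be positive, and its derivative is the conditional variance. It is therefore positive and increasing. So $G_s'(x)\le G_s'(-x)$ for $x\ge0$, and the even function $G_s(x)+G_s(-x)$ is largest at zero. ∎

For any threshold procedure, the set $K_b$ of values of $W$ that produce history $b$ is an intersection of halfspaces. Hence Lemma 3 applies at every node.

**Lemma 5.** *Run any threshold procedure for $m=T-1$ rounds, and let $u$ be a unit vector determined by the history. Then for every $\lambda>0$,*
$$\mathbb Ee^{\lambda\langle u,W\rangle}\le e^{\lambda^2/2}\left[2\Phi(\lambda/\sqrt m)\right]^m=\mathbb Ee^{\lambda S}.\tag{11}$$

*Proof.* Put $y=\lambda/\sqrt m$ and $s=y/\rho(y)$, so that $y$ attains $G_s(0)$. Lemmas 3 and 4 give
$$\sum_{b\in\{0,1\}^m}M(K_b)\le[2G_s(0)]^m=[2\Phi(y)]^me^{-\lambda^2/(2s)}.$$
Now sum (10) over the histories. The equality in (11) follows from $\mathbb Ee^{y|N|}=2\Phi(y)e^{y^2/2}$. ∎

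*Proof of Theorem 3.* (a) Let $a$ be the first falsely approved node among the first $T-1$ rounds, or the node of round $T$ if there is none. Then $u=v_a$ is determined by the first $T-1$ bits, and any false approval implies $\langle u,W\rangle>z$. Apply (11) and Markov's inequality. For the margin, use the first error of either kind, take $u=-v_a$ when $\mu_a>0$, and note that an error implies $\langle u,W\rangle\ge z$.

Suppose $p=p(z)<1/e$. By Prékopa's theorem, $S$ has a log-concave density and survival function. With $k>0$ the hazard rate at $z$, we have $\Pr(S>z+y)\le\min\{1,pe^{-ky}\}$ for all real $y$. Take $\delta=1/\log(1/p)$ and $\lambda=(1-\delta)k$. Then
$$\bar p(z)\le\int_{-\infty}^\infty\lambda e^{\lambda y}\min\{1,pe^{-ky}\}\,dy=\frac{p^{1-\delta}}\delta=e\,p\log\frac1p.$$

(b) In each round $t<T$, submit $v_a=e_t$ and $\mu_a=z_a$. The decision reveals the sign of $W_t$. In round $T$, submit $\mu=0$ and $v=(T-1)^{-1/2}\sum_{t<T}\operatorname{sign}(W_t)e_t$. Its statistic is $S$.

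(c) The upper bound follows from (a) and $\log(2\Phi(y))\le y\sqrt{2/\pi}$. For the lower bound, $\mathbb ES=\sqrt{2(T-1)/\pi}$ and $\operatorname{Var}S=1-2/\pi<1/2$. Chebyshev's inequality gives $p(\mathbb ES-1)>1/2$, and (b) applies. ∎

**Lemma 6.** *Suppose $q=1+1/s$ and*
$$g_1^{1/q}G_s(x)+g_0^{1/q}G_s(-x)\le1\quad\text{for all }x.\tag{12}$$
*Take any threshold procedure, any unit vectors $u_a$, and $\zeta_a$ from (3). The probability that the first false approval occurs at a node $a$ with $\langle u_a,W\rangle>\zeta_a$ is at most $\alpha$.*

*Proof.* Stop at the first false approval or after $T$ rounds. The terminal histories $b$ are the leaves of a finite binary tree. By Lemma 3, (12) and induction, $\sum_b\omega_b^{1/q}M(K_b)\le1$.

For a leaf $b=a1$ that ends in a false approval, apply (10) with $\lambda=\zeta_a/q$:
$$\Pr(W\in K_b,\ \langle u_a,W\rangle>\zeta_a)\le e^{-\zeta_a^2/(2q)}M(K_b)=\alpha\,\omega_b^{1/q}M(K_b).$$
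Sum over these leaves. ∎

*Proof of Theorem 4.* The term subtracted in $\Gamma$ is
$$I(x)=\tfrac12\left[\Phi(x)\rho(x)^2+\Phi(-x)\rho(-x)^2\right].$$
It tends to zero as $x\to\pm\infty$, so $\Gamma$ has positive limits there. In particular, $\Gamma>0$ implies $\inf\Gamma>0$.

(a) By Lemma 6 with $u_a=v_a$, it suffices to verify (12) for small $s$. Let
$$Y=\begin{cases}\tfrac12\rho(x)^2+\dfrac{\log g_1}{1+s}&\text{with probability }\Phi(x),\\[6pt]\tfrac12\rho(-x)^2+\dfrac{\log g_0}{1+s}&\text{with probability }\Phi(-x).\end{cases}$$
By the first bound in Lemma 4, the left side of (12) is at most $\mathbb Ee^{sY}$. By the second, a value taken with probability $p$ has absolute value at most $\log(1/p)+O(1)$. Hence $\mathbb E[Y^2e^{|Y|/2}]$ is bounded uniformly in $x$ and $s$. Also $\mathbb EY=-\Gamma(x)+O(s)$ uniformly in $x$. Taylor's theorem gives $\mathbb Ee^{sY}\le1-s\inf\Gamma+O(s^2)$, which is at most one for small $s$.

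(b) In each round $t<T$, submit $v_a=e_t$ and $\mu_a=\zeta_a+x$. Approval occurs exactly when $W_t>-x$. Let $c_t=\rho(x)$ after approval and $c_t=-\rho(-x)$ after denial, so that $\mathbb Ec_tW_t=\mathbb Ec_t^2=2I(x)$.

In round $T$, submit $\mu=0$ and the unit vector in the direction of $\sum_tc_te_t$. By the law of large numbers, its statistic divided by $\sqrt T$ tends to $\sqrt{2I(x)}$. Its critical value divided by $\sqrt T$ tends to $\sqrt{2(I(x)+\Gamma(x))}$, which is smaller.

(c) Openness follows because $\inf\Gamma$ is continuous in $(g_0,g_1)$. By Lemma 4, $I(x)$ is strictly less than the entropy of a Bernoulli variable with mean $\Phi(x)$. If $g_0+g_1\le1$, Gibbs' inequality bounds this entropy by the first two terms of $\Gamma$, so $\Gamma>0$.

If $g<e^{-1/\pi}$, write $g=e^{-(1+s)/\pi}$ with $s>0$. Then $g^{1/q}=e^{-s/\pi}$, while Lemma 4 gives $G_s(x)+G_s(-x)\le2G_s(0)\le e^{s/\pi}$. So (12) holds. If $g>e^{-1/\pi}$, then $\Gamma(0)=\log(1/g)-1/\pi<0$. ∎

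*Proof of Theorem 5.* Replace every $\mu_a$ by $\max\{\mu_a,0\}$. This changes neither the critical values nor the set of true nulls. If the new run makes no false approval, the original run makes the same decisions. We may therefore assume $\mu_a\ge0$ for all $a$. A denial at $b$ then implies $\xi_b\le z_b$.

Let $\mathcal N$ be the set of true-null nodes whose histories contain no false approval. It satisfies the condition in (1). Suppose $E$ holds and the first false approval occurs at $a\in\mathcal N$, so that $\xi_a>z_a$.

If $z_a=y_a$, the event in (4) occurs. By (1), these events have total probability at most $\alpha_1$.

Otherwise $\langle v_a-h_a,W\rangle>\|v_a-h_a\|\zeta_a$. Then $v_a\ne h_a$, and the unit vector $u_a$ in the direction of $v_a-h_a$ satisfies $\langle u_a,W\rangle>\zeta_a$. This has probability at most $\alpha_2$. For the values (3), use Lemma 6. For a constant $\zeta_a$, use Lemma 5 with the node selected as in the proof of Theorem 3(a).

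Adding $\Pr(E^c)\le\alpha_0$ completes the proof. ∎

## Appendix B: Hypothesis test details

### B.1 Bounded losses

For a loss in $[0,1]$, the difference in loss between the reference model and the modification satisfies (B) with $B=2$. The reference may be the initial model or the latest approved one, since the history determines both. If the variance of this difference is known to be at most $\sigma^2\le1$, divide by $\sigma$ and take $B=2/\sigma$.

The constant in Theorem 1 cannot be lowered uniformly over model (B) either. Given a deterministic strategy under (G), let $X$ be standard Gaussian. Let $d_a$ be $\mu_a/\sqrt n$ plus the truncation of $\langle v_a,X\rangle$ to $[-B,B]$. This satisfies (B), and its statistics coincide with Gaussian ones except with probability at most $2^{T+1}n\Phi(-B)$. With $B=\log n$ and $n$ large enough relative to $T$, both this probability and $\gamma$ tend to zero. So Theorem 2 carries over to that regime.

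### B.2 Asymptotically normal statistics

Fix $T$ and a tree of models. Suppose $Z_{a,n}=(1+o_P(1))(\mu_{a,n}+\xi_{a,n})$, where the $\mu_{a,n}$ are deterministic and $(\xi_{a,n})_a$ converges to a centered Gaussian vector with unit variances. This covers the studentized AUC differences of Feng et al. when their limiting variances are positive.

The procedures of Theorem 1 (with $\gamma=0$), Theorem 3(a) and Theorem 4(a) then keep their FWER bounds as $n\to\infty$. To see this, take any subsequence, and refine it so that the set of true nulls is constant and every $\mu_{a,n}$ converges in $[-\infty,\infty]$. The limiting statistics have no atoms at finite points, so the probability of each history converges to its value in the Gaussian limit. True nulls have nonpositive limiting means. The bounds under (G) are uniform in the means, so they also hold when some means are infinite. This proves the claim.
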